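# How Sequential Is Greedy Clustering? Tight MapReduce Trade-offs from $k$-Means++ to $k$-Center

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms for choosing $k$ centers add one center at a time. Greedy $k$-center takes the point farthest from the current centers, and $k$-means++ samples a point in proportion to its squared distance. Both are regarded as inherently sequential, so distributed systems replace them with other algorithms. We determine when this is necessary. We show that $k$-means++ itself, with its exact output distribution, can be run in two MapReduce rounds with high probability, using $\tilde O(k)$ words of communication per machine. Up to negligible statistical error, it can also be run in one streaming pass. More generally, sampling by the $p$-th power of distance in $t$ rounds costs a communication factor of $t^{\Theta(p/t)}$, up to polynomial factors in $t$. For greedy $k$-center we prove that the naive $k$ rounds are optimal, and that choosing $(1+\epsilon)$-approximately farthest points takes $\Theta(\min\{k,\epsilon^{-1}\log\epsilon^{-1}\})$ rounds. The algorithms work in every metric space. The communication lower bounds are unconditional and hold in Euclidean space.

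## 1 Introduction

Many clustering algorithms repeatedly add a point that is far from the centers chosen so far. In *$D^p$ seeding*, the next center is drawn with probability proportional to the $p$-th power of that distance. The case $p=2$ is $k$-means++ [3], and larger exponents can give better clusterings [7]. The limit $p\to\infty$ is the farthest-first algorithm GREEDY [14], whose first $j$ points are a 2-approximate $j$-center solution for every $j$. Since each choice depends on the earlier ones, a direct distributed implementation takes $\Theta(k)$ rounds.

Malkomes et al. [21] describe GREEDY as inherently sequential and analyze a substitute, GREEDY-MR. Each of $m$ machines sends $k$ points to one machine, which clusters them. This takes two rounds and gives a 4-approximation. Later work approaches the factor 2 in constantly many rounds for one given $k$ [15, 17], or in doubling metrics [9]. Approximate farthest-first orderings have been studied mainly for their sequential running time [11, 13, 16]. We know of no earlier round lower bound for them.

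The history of $k$-means++ is similar. The algorithm $k$-means‖ [5, 24], the streaming method of [2] and distributed coresets [6] all find good centers, but from a different distribution. The closest result to ours is due to Makarychev, Reddy and Shan [20]. They reproduce $k$-means++ exactly in $O(k/\ell+\log(\mathrm{OPT}_1/\mathrm{OPT}_k))$ expected rounds with $\ell$ samples per round, where $\mathrm{OPT}_j$ is the optimal $j$-means cost. On data with many scales this bound is no better than $k$. A one-pass simulation is known for the analogous process that samples by distance to a subspace [19].

This leaves a basic question. Can a distributed algorithm return what the sequential algorithm would have returned, and how many rounds does that take?

**Contributions.** We answer this question for the whole family. Throughout, the $n$ input points are arbitrarily partitioned into $m\ge2$ equal parts, and $\tilde O$ hides factors polylogarithmic in $n$. First, $k$-means++ needs essentially the same resources as GREEDY-MR.

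**Theorem 1.1.** *In every metric space there is a MapReduce algorithm whose output has exactly the distribution of $k$-means++. With probability at least $1-1/n$ it ends after two rounds, having communicated $\tilde O(km)$ words and used $\tilde O(\max\{n/m,km\})$ memory per machine.*

*If nonzero distances lie in $[1,\Delta]$, there is also a one-pass streaming algorithm with $k\,\mathrm{polylog}(n\Delta)$ words of memory whose output is within total variation distance $1/n$ of $k$-means++.*

As $p$ grows, rounds must be traded against communication.

**Theorem 1.2.** *Let $p\ge1$ and $t\ge2$.*

*(a) In every metric space there is a MapReduce algorithm whose output has exactly the distribution of $D^p$ seeding. It communicates $\tilde O(km)\cdot t^{O(p/t)}$ words per round and ends within $t$ rounds with probability at least $1-1/n$.*

*(b) Let $p\ge100t$ and $k>2t$. Every $t$-round algorithm whose output is within total variation distance $1/4$ of $D^p$ seeding on all Euclidean inputs communicates $\Omega(k\,t^{p/(9t)-4})$ bits on some input.*

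For $p<100t$, the overhead in (a) is already polynomial in $t$.

Call a sequence *$(1+\epsilon)$-greedy* if each point after the first is, within a factor $1+\epsilon$, as far from its predecessors as any input point. Every prefix of such a sequence is a $(2+2\epsilon)$-approximate solution for its own number of centers.

**Theorem 1.3.** *Let $0<\epsilon\le1/2$ and fix $\gamma>0$.*

*(a) In every metric space, a $(1+\epsilon)$-greedy sequence of length $k$ can be found with probability $1-2/n$ in $O(\min\{k,\epsilon^{-1}\log\epsilon^{-1}\})$ rounds, with $\tilde O(kmn^\gamma)$ words per round.*

*(b) Let $n$ be a sufficiently large multiple of $k+m$. Every algorithm that finds such a sequence with probability $2/3$ on Euclidean inputs, using $o(n/k^2)$ bits, needs $\Omega(\min\{k,\epsilon^{-1}\log\epsilon^{-1}\})$ rounds. For exact GREEDY from a prescribed first point and $k\ge3$, it needs at least $k$ rounds.*

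Section 5 extends the round lower bound to algorithms that may reshuffle all the data in every round but access the metric as a black box.

## 2 Preliminaries

**MapReduce.** In a round, each machine computes locally. Messages travel between rounds, so a $t$-round algorithm has $t-1$ communication steps. Machine 1 produces the output. As in [21], the data starts on the machines and we count what is sent afterwards.

In upper bounds, a word holds a point or a real number. In lower bounds we count all bits, including addresses and delimiters, and allow shared randomness and unlimited local computation. An *exchange* is a pair of rounds in which all machines report to machine 1, which then computes and may broadcast a reply.

**Seeding problem.** The input is a multiset $U$ of $n$ points with at least $k\ge2$ distinct locations. Write
$$d_X(v)=\min_{x\in X}d(v,x),\qquad \Phi(X)=\sum_{v\in U}d_X(v)^p.$$
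Let $X^*\subseteq U$ minimize $\Phi$ among sets of *fewer than* $k$ points, and put $\Phi^*=\Phi(X^*)>0$.

**Sequential algorithms.** Algorithm 1 is $D^p$ seeding. GREEDY starts from any point and replaces the draw in line 3 by a maximizer of $d_X$.

---
**Algorithm 1** Sequential seeding, SEED$(U,k)$

1: $X=$ one uniformly random point of $U$
2: **while** $|X|<k$ and $\Phi(X)>0$ **do**
3: &emsp; draw $v$ with probability $d_X(v)^p/\Phi(X)$ and append it to $X$

---

We use the following Chernoff bound. When we apply it to a process with a goal, all steps after the goal is reached count as successes.

**Fact 2.1.** *Suppose each of $T$ steps succeeds with probability at least $q$ given the past. If $K\ge k$ and $qT\ge8K$, then fewer than $k$ steps succeed with probability at most $e^{-K}$.*

## 3 Exact Seeding in MapReduce

The machines send random samples before any center is known. Machine 1 then runs SEED by rejection sampling from them.

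Proposal distributions built from a single anchor point appear in [4, 25], and [12] also uses rejection sampling to accelerate seeding. Bounding a point's cost through a rough clustering comes from sensitivity sampling [18]. The difficulty here is that the proposal distribution must follow $X$ through arbitrarily many scales, while the samples are fixed in advance. We show that a cluster far from $X$ needs few samples, because one accepted sample is likely to bring $X$ close to it for good. All clusters close to $X$ can share one fixed proposal distribution.

Fix an integer $K\ge k$, a failure probability $\delta$, and parameters $\eta\in(0,1]$ and $L\ge(1+\eta)^{2p}$.

A *summary with budget $\Psi$* partitions $U$ into at most $M$ nonempty cells. Each cell $A$ has an *anchor* $c_A\in U$. For $v\in A$ put
$$s_v=d(v,c_A),\qquad \psi_A=\sum_{v\in A}s_v^p,\qquad \sigma_A=(\psi_A/|A|)^{1/p}.$$
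We require
$$\sum_A\psi_A\le\Psi\qquad\text{and}\qquad\psi_A\le2\Psi/K\ \text{ for every }A. \tag{1}$$
The summary stores $\Psi$ and, for each cell, $c_A$, $|A|$, $\psi_A$ and two lists of independent samples from $A$. The *uniform list* is drawn uniformly. The *weighted list*, present only if $\psi_A>0$, is drawn in proportion to $s_v^p$. Each list has $2S+2$ entries, where $S=\lceil300L\ln(4M/\delta)\rceil$.

Let $\Lambda=2+2/\eta$ and $B=(\Lambda+1)^p\le(5/\eta)^p$. Given $X$, let $D_A=d_X(c_A)$. Call $A$ *far* if $D_A>\Lambda\sigma_A$, and *near* otherwise. A near cell stays near as $X$ grows. Define
$$h_A=\begin{cases}((1+\eta)D_A)^p&\text{if $A$ is far,}\\0&\text{if $A$ is near,}\end{cases}\qquad Z=\sum_A|A|h_A+2B\Psi .$$
These quantities can be computed from $X$ and the summary. Algorithm 2 uses them to run up to $T=\lceil24LK\rceil$ trials. To *read* a list means to take its next unused entry.

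---
**Algorithm 2** Seeding from a summary, REPLAY

1: Choose a cell $A$ with probability $|A|/n$ and read the first center from its uniform list.
2: **while** $|X|<k$, fewer than $T$ trials have been made, and no list is used up, make one trial with the following mutually exclusive outcomes:
3: &emsp; *Coarse proposal from $A$*, with probability $|A|h_A/Z$. Read $v$ from the uniform list of $A$. Append it to $X$ with probability $\min\{1,d_X(v)^p/h_A\}$.
4: &emsp; *Fine proposal from $A$*, with probability $2B\psi_A/Z$. Read $v$ from one of the two lists of $A$, chosen by a fair coin. Append it to $X$ with probability $\dfrac{\max\{0,\,d_X(v)^p-h_A\}}{B(s_v^p+\sigma_A^p)}$.
5: &emsp; With the remaining probability, do nothing.

---

Algorithm 3 is the distributed algorithm, designed to end within $r$ exchanges. Its parameters are
$$\eta=1/r,\qquad L=(60r)^{p/r},\qquad K=k+\lceil\ln(2(m+r)/\delta)\rceil,\qquad M=35Km.$$
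Note that $L\ge e^{2p/r}\ge(1+\eta)^{2p}$, as required. Exchanges after the first thin out samples drawn at an earlier state, an idea from [20].

---
**Algorithm 3** Distributed seeding, SEED-MR$(U,k,r)$

1: Machine $i$ computes $C_i=\text{SEED}(U_i,32K+1)$ and $\Psi_i=\sum_{v\in U_i}d_{C_i}(v)^p$.
2: Each $v\in U_i$ with $d_{C_i}(v)^p>\Psi_i/K$ becomes a cell anchored at itself. Every other point joins the open cell of its nearest anchor in $C_i$. When a cell's cost exceeds $\Psi_i/K$, it is closed and a new cell with the same anchor is opened.
3: The machines send the data and lists of their nonempty cells. Machine 1 runs REPLAY with $\Psi=\sum_i\Psi_i$.
4: **while** $|X|<k$ **do**
5: &emsp; Machine 1 broadcasts $Y=X$. Machine $i$ returns $\Phi_i=\sum_{v\in U_i}d_Y(v)^p$ and, if $\Phi_i>0$, a list of $T$ independent samples from $U_i$ drawn in proportion to $d_Y(v)^p$.
6: &emsp; Machine 1 makes $T$ trials, stopping if $|X|=k$. In each, it reads $v$ from list $i$ with probability $\Phi_i/\Phi(Y)$, and appends $v$ to $X$ with probability $d_X(v)^p/d_Y(v)^p$.

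---

In line 2, a machine creates at most $K$ self-anchored cells, at most $K$ closed cells and at most $32K+1$ other cells. Each costs at most $2\Psi_i/K$. Hence (1) holds and there are at most $M$ cells. Counting list entries gives the following.

**Proposition 3.1.** *SEED-MR communicates $O(mKL\log(mK/\delta))$ words per exchange. Each machine needs at most this much memory beyond its own $n/m$ points.*

We first check that the trials are well defined.

**Lemma 3.2.** *For every $v\in A$ we have $d_X(v)^p\le h_A+B(s_v^p+\sigma_A^p)$. Moreover, $\Phi(X)\le Z\le L\Phi(X)+2B\Psi$.*

*Proof.* The triangle inequality gives $|d_X(v)-D_A|\le s_v$. If $A$ is near, then $d_X(v)\le(\Lambda+1)\max\{\sigma_A,s_v\}$. If $A$ is far and $s_v\le\eta D_A$, then $d_X(v)^p\le h_A$. If $A$ is far and $s_v>\eta D_A$, then $d_X(v)\le(1+1/\eta)s_v$. This proves the first claim, and summing it gives $\Phi(X)\le Z$.

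For a far cell, the choice of $\Lambda$ gives
$$D_A-2\sigma_A\ge D_A/(1+\eta). \tag{2}$$
By Minkowski's inequality and (2),
$$\sum_{v\in A}d_X(v)^p\ge|A|(D_A-\sigma_A)^p\ge|A|h_A(1+\eta)^{-2p}\ge |A|h_A/L.$$
Summing over far cells gives the upper bound on $Z$. $\square$

The quality of the summary affects the number of rounds, but not the distribution of the output.

**Lemma 3.3.** *SEED-MR always terminates, and its output sequence has the same distribution as that of SEED.*

*Proof.* Let the *history* consist of the cells, their stored numbers and anchors, the list entries already read, and the coins machine 1 has already used. Given the history, unread entries are independent and have their original distributions. Whether another trial starts is determined by the history.

The first center is uniform on $U$. A fine proposal from $A$ equals $v$ with probability $(\sigma_A^p+s_v^p)/(2\psi_A)$. So, given the history, a trial of REPLAY appends $v\in A$ with probability
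$$\frac{\min\{h_A,d_X(v)^p\}+\max\{0,d_X(v)^p-h_A\}}{Z}=\frac{d_X(v)^p}{Z}.$$
A trial in line 6 of SEED-MR appends $v$ with probability $d_X(v)^p/\Phi(Y)$. In both cases, given the history and that the trial appends a point, this point is $v$ with probability $d_X(v)^p/\Phi(X)$. Other trials leave $X$ unchanged. The first trial of each execution of line 6 always appends a point, so the algorithm terminates. $\square$

The next lemma is the main step. One exchange brings the cost down to a level that depends only on the budget, however large it was at the start.

**Lemma 3.4.** *With probability at least $1-\delta/2-e^{-K}$, REPLAY ends with $|X|=k$ or $\Phi(X)<B\Psi/L$.*

*Proof.* First suppose the lists are infinite. While $\Phi(X)\ge B\Psi/L$, Lemma 3.2 gives $Z\le3L\Phi(X)$, so a trial appends a point with probability at least $1/(3L)$. Since $\Phi(X)$ never increases, Fact 2.1 shows that the conclusion fails with probability at most $e^{-K}$.

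It remains to bound the number of entries read from a cell $A$. Coarse proposals occur only while $A$ is far. By Markov's inequality, such a proposal satisfies $s_v\le2\sigma_A$ with probability at least $1/2$. In that case (2) gives $d_X(v)\ge D_A/(1+\eta)$, so $v$ is appended with probability at least $1/L$. After that $D_A\le2\sigma_A$, and $A$ is near forever. Hence $A$ makes more than $S$ coarse proposals with probability at most $e^{-S/(2L)}$.

By (1), each trial makes a fine proposal from $A$ with conditional probability at most $2/K$. Their number is therefore dominated by a binomial variable of mean $2T/K\le50L\le S/6$. By a Chernoff bound it exceeds $S$ with probability at most $2^{-S}$.

Finally, $M(e^{-S/(2L)}+2^{-S})\le\delta/2$. Outside these events, at most $2S+1$ entries of any list are read, including the first center. The run with finite lists is then identical to the run with infinite lists. $\square$

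We also need the budget to be small. The next two lemmas adapt known arguments, from [1] and from [10, 22] respectively. Their proofs are in the supplementary material.

**Lemma 3.5.** *In SEED-MR, $\Psi\le12^p\Phi^*$ with probability at least $1-me^{-K}$.*

**Lemma 3.6.** *Let $p=2$ and $K\ge k(\lceil\log_2n\rceil+1)$, and let nonzero distances lie in $[1,\Delta]$. The points of a stream can be assigned to cells irrevocably on arrival, using $O(1)$ words per cell, so that (1) holds. With probability at least $1-2e^{-K}$, there are $O(K\log(n\Delta))$ cells and $\Psi\le52\Phi^*$.*

**Proof of Theorem 1.2(a).** Take $r=\lfloor t/2\rfloor$ and $\delta=1/n$. We may assume $r\le k$, since $k$ exchanges suffice to run SEED directly. Then $L=t^{O(p/t)}$, so Proposition 3.1 gives the communication bound. Lemma 3.3 gives exactness.

In line 6, a trial appends a point with probability $\Phi(X)/\Phi(Y)$. By Fact 2.1, except with probability $e^{-K}$, that exchange ends with $|X|=k$ or $\Phi(X)<\Phi(Y)/L$. Combine this with Lemmas 3.4 and 3.5. Except with probability $\delta/2+(m+r)e^{-K}\le\delta$, a run that is unfinished after $r$ exchanges has
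$$\Phi(X)<\frac{B\Psi}{L^r}\le\frac{(5r)^p\,12^p\,\Phi^*}{(60r)^p}=\Phi^*.$$
This is impossible for $|X|<k$. $\square$

**Proof of Theorem 1.1.** The first part is the case $p=2$, $r=1$ above.

For streaming, take $\delta=1/n$, $\eta=1$, $L=3600$ and $K=k(\lceil\log_2n\rceil+1)+\lceil\ln(6/\delta)\rceil$. Form cells by Lemma 3.6, and abort if their number exceeds its bound $M$. Maintain each list entry by its own reservoir sampler, with independent coins. This takes $O(MS)$ words. At the end of the stream, run REPLAY.

If $\Psi\le52\Phi^*$ then $B\Psi/L<\Phi^*$. So by Lemma 3.4 we obtain $k$ centers except with probability $\delta/2+3e^{-K}\le\delta$. If failed runs were completed by SEED, the output would be exact by the proof of Lemma 3.3. The total variation distance is therefore at most $\delta$. $\square$

**Proof of Theorem 1.3(a).** GREEDY can be run in $k$ exchanges of $O(m)$ words each. For the other bound, take $p=3\ln n/\ln(1+\epsilon)$. A step of SEED picks a point at distance below $\max_vd_X(v)/(1+\epsilon)$ with probability at most $n(1+\epsilon)^{-p}=n^{-2}$. So its output is $(1+\epsilon)$-greedy with probability at least $1-1/n$.

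Run SEED-MR with $r=\lceil c\,\epsilon^{-1}\ln\epsilon^{-1}\rceil$. Then
$$\ln L=\frac pr\ln(60r)=O\Big(\frac{\ln c}{c}\Big)\ln n,$$
which is at most $\gamma\ln n$ for a large enough constant $c$. $\square$

Since $\min\{d,\theta\}$ is a metric for every $\theta>0$, Theorem 1.1 also applies to the thresholded seeding used for $k$-means with outliers [8]. For each threshold, the communication is independent of the number of outliers.

## 4 Lower Bounds on Communication

We construct inputs on which each center determines the next through a pointer. The points form $t$ layers at decreasing scales, with relative gap $g$ between layers. Every layer must be small compared with the last scale, yet large enough to express a pointer at the first scale. This requires $ge^{gt}=O(1)$, which allows $g=\Theta(t^{-1}\log t)$ and matches the upper bound.

Fix $t\ge2$ and $N$. Put
$$g=\frac{\ln t}{4t},\qquad w_j=16(1+g)^{t-j}\quad(1\le j\le t),\qquad W=w_1 .$$
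Then $g<0.1$, and
$$gW\le4t^{-3/4}\ln t\le16/(3e)<2. \tag{3}$$

Take orthonormal vectors $e_0,\dots,e_t$ and $u_{j,\alpha}$ for $0\le j\le t$ and $\alpha\in[N]$. Define $\beta_1=\sqrt{w_1-3}\,e_1$ and
$$\beta_{j+1}=\kappa_j\beta_j+\lambda_je_{j+1},\qquad\kappa_j=\frac{w_j}{2(w_j-3)}\le\frac8{13},$$
where $\lambda_j$ is chosen so that $\|\beta_{j+1}\|^2=w_{j+1}-3$. This is possible because $\kappa_j^2\|\beta_j\|^2\le4w_j/13\le w_{j+1}-3$. Let
$$P_j(\alpha,\alpha')=e_0+\beta_j+u_{j-1,\alpha}-u_{j,\alpha'} .$$

Given functions $f_1,\dots,f_t:[N]\to[N]$, a *chain* consists of $t$ layers. Layer 1 is the single point $P_1(1,f_1(1))$. Layer $j\ge2$ is $\{P_j(\alpha,f_j(\alpha)):\alpha\in[N]\}$. Set $a_0=1$ and $a_j=f_j(a_{j-1})$. The *path* of the chain consists of the points $y_j=P_j(a_{j-1},a_j)$.

Different chains share $e_0$ and the origin $o$, and otherwise use orthogonal subspaces. Although the dimension is large, each point has a name of $O(\log n)$ bits.

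**Lemma 4.1.** *Points of layer $j$ have squared norm $w_j$, and each layer has diameter at most 2. Let $x=P_j(\cdot,\alpha)$ and $v=P_{j'}(\alpha',\cdot)$ lie in one chain, with $j<j'$.*

- *If $j'=j+1$, then $\|x-v\|^2$ equals $w_{j'}$ when $\alpha=\alpha'$, and $w_{j'}-2$ otherwise.*
- *If $j'\ge j+2$, then $\|x-v\|^2\ge w_{j'}$.*

*Points $x,v$ of different chains satisfy $\|x-v\|\ge\|v\|$.*

*Proof.* Norms and diameters follow from the definition. We have $\langle\beta_j,\beta_{j+1}\rangle=w_j/2$. So for $j'=j+1$, the product $\langle x,v\rangle$ is $w_j/2$ if $\alpha=\alpha'$ and $w_j/2+1$ otherwise. For $j'\ge j+2$,
$$\langle x,v\rangle=1+\kappa_{j+1}\cdots\kappa_{j'-1}\,w_j/2\le1+4w_j/13\le w_j/2.$$
For different chains $\langle x,v\rangle=1$. Expanding $\|x-v\|^2$ gives each claim. $\square$

Say that a chain is *in state $j$* if $X$ contains $o$, the points of $X$ in the chain are exactly $y_1,\dots,y_j$, and every other $x\in X$ satisfies $\|x-v\|\ge\|v\|$ for all $v$ in the chain.

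**Lemma 4.2.** *In state $j<t$ we have $d_X(y_{j+1})^2=w_{j+1}$. Every other point $v$ of the chain has $d_X(v)^2\le w_{j+1}/(1+g)$.*

*Proof.* The first claim follows from Lemma 4.1. Other points of layer $j+1$ exist only if $j\ge1$. By (3), their squared distance to $y_j$ is $w_{j+1}-2\le(1-g)w_{j+1}$. Later layers have squared distance at most $w_{j+1}/(1+g)$ to $o$. Earlier layers have $d_X(v)^2\le4$. $\square$

Split the machines into two nearly equal groups, simulated by Alice and Bob, with machine 1 in Alice's group. Bob gets the layers $j\equiv t\pmod2$ and Alice gets the others. Copies of $o$ equalize the loads. Choose all functions independently and uniformly.

A $t$-round algorithm becomes a protocol with $t-1$ steps of simultaneous messages. We use the following direct-sum form of the pointer-chasing bound of Nisan and Wigderson [23], proved in the supplementary material.

**Lemma 4.3.** *Suppose there are $b$ chains and the protocol sends at most $Q$ bits. There are numbers $I_1,\dots,I_b\ge0$ with sum at most $Q$ such that any guess by Alice of $a_t$ in chain $\ell$ is correct with probability at most $1/N+\sqrt{tI_\ell/N}$.*

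Below, Alice's guess for a chain is read from the first output point in its last layer.

**Proof of Theorem 1.2(b).** Let $G=(1+g)^{p/2}$. Since $\ln(1+g)\ge g/1.1$, we have $G\ge t^{p/(9t)}$. Take
$$b=\Big\lfloor\frac{k-1}{2t}\Big\rfloor,\qquad N=\Big\lfloor\frac G{40t^2}\Big\rfloor.$$
The hypotheses give $b\ge1$ and $N\ge7$. The input consists of $b$ chains and at least $19btN$ copies of $o$. It has at least $4bt\ge k$ distinct locations. The first center is a copy of $o$ with probability at least $19/20$, and we condition on this.

Fix a chain. Run SEED, ignoring the limit $k$, until it picks $y_t$ from state $t-1$ or makes an *error*. An error is a pick in this chain other than its next path point. Call a pick in any chain a *repeat* if its layer already contains a center.

By Lemma 4.2, at each step an error is at most $tN/G$ times as likely as the next path point. A repeat has squared distance at most 4, and the next path point has squared distance at least 16. So a repeat is at most $btN/G$ times as likely as the next path point.

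At most $t$ path points of this chain are picked. Summing over steps, an error occurs with probability at most $t^2N/G\le1/40$, and the expected number of repeats is at most $bt^2N/G\le b/40$. So with probability at least $19/20$ there is no error and there are fewer than $bt$ repeats. At most $bt+1$ picks are not repeats, so in this case $y_t$ is among the first $k$ centers.

Thus the output of SEED yields $a_t$ with probability at least $9/10$, and the output of the algorithm yields it with probability at least $0.65$. Apply Lemma 4.3 to a chain with $I_\ell\le Q/b$. It gives $\sqrt{tQ/(bN)}\ge1/2$, so
$$Q\ge\frac{bN}{4t}=\Omega(kG/t^4).\qquad\square$$

**Proof of Theorem 1.3(b).** For exact GREEDY, use one chain with $t=k-1$ and $N=\Theta(n/t)$, and prescribe the first point $o$. By Lemma 4.2 the output is $o,y_1,\dots,y_t$. By Lemma 4.3, an algorithm with $t$ rounds needs $\Omega(N/t)=\Omega(n/k^2)$ bits.

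Now consider $(1+\epsilon)$-greedy sequences with a free first point. We show that $t$ rounds require $\Omega(n/t^2)$ bits whenever $t\ge2$, $2t+2\le k$ and $\epsilon\le g/6=(\ln t)/(24t)$. Taking the largest such $t$ proves the claim. If there is none, the claimed bound is a constant.

Use two chains with $N=\Theta(n/t)$. Reflect the second chain, together with its origin, in the hyperplane where the $e_0$-coordinate equals $W/2$. Its origin becomes $o'=We_0$. The input now has two symmetric halves, at distance at least $W-2\ge\sqrt W$ from each other. Lemma 4.2 therefore applies to each half with its own origin, whatever is picked in the other half.

We claim that the second center is the origin of the half not containing the first center $x$. By symmetry, let $x$ lie in the unreflected half. Let $\xi\in\{0,1\}$ be its $e_0$-coordinate and put $\omega=\|x\|^2-\xi^2$. Then
$$\|x-o'\|^2=(W-\xi)^2+\omega\le W^2 .$$
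Other points of the reflected half have squared distance at most $(W-1-\xi)^2+\omega+W-1$ from $x$. Points of its own half have squared distance at most $2W$, because all inner products there are nonnegative. By (3), both bounds are at most
$$\|x-o'\|^2-(W-2)\le(1-7g/16)\,\|x-o'\|^2 .$$
Since $(1+\epsilon)^2<1+7g/16$, the second center is $o'$.

While the reflected chain is in state $j<t$, every permitted pick has squared distance at least $w_{j+1}/(1+\epsilon)^2>w_{j+1}/(1+g)>4$. By Lemma 4.2, the only permitted pick in the reflected half is its next path point. The unreflected half receives at most one center per layer and one at $o$. So the first $2t+2$ centers contain the whole reflected path.

A correct output therefore makes Alice's guess correct for at least one of the two chains. Lemma 4.3 gives $2/3\le2\big(1/N+\sqrt{tQ/N}\big)$, so $Q=\Omega(N/t)=\Omega(n/t^2)$. $\square$

The bound of $k$ rounds is exact. In each of $k-1$ communication steps, every machine can send its farthest point to all the others.

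## 5 Lower Bounds with Unrestricted Shuffling

MapReduce also permits moving the whole dataset in each round. This does not help when points are opaque and a machine can evaluate distances only between points that it holds. A round with $m$ machines of capacity $s$ then amounts to one batch of at most $ms^2$ distance queries, chosen from the answers to earlier batches.

**Proposition 5.1.** *Let $t\ge3$, $2t+2\le k$ and $\epsilon\le(\ln t)/(24t)$, and let $n$ be a sufficiently large multiple of $k$. Finding a $(1+\epsilon)$-greedy sequence in a general metric with probability $2/3$, using $t-2$ batches, requires $\Omega(n^2/t^2)$ distance queries.*

With total memory $ms=O(n)$, this forces $s=\Omega(n/t^3)$.

*Proof.* Take the two-chain input above, and raise all distances between distinct points of a layer to exactly 2. All nonzero distances are now at least 2, so the triangle inequality still holds. The argument that one whole path is output is unchanged.

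Name each point by its chain, its layer and its first index. The only informative queries now ask whether $f_j(\alpha)=\alpha'$. The name of $y_t$ reveals $a_{t-1}$.

Suppose there are at most $Q$ queries. Fix the algorithm's coins and one chain, and consider the other chain. Call $(j,\alpha)$ *exposed* once a query about $f_j(\alpha)$ is answered yes, or at least $N/2$ distinct queries about it are answered no. Reveal exposed values for free, and also reveal $a_i$ after batch $i$. Given this history, the unrevealed values are independent, and each is uniform on more than $N/2$ candidates.

Processing the queries one at a time, a query about an unrevealed value is answered yes with probability at most $2/N$. So queries expose at most $4Q/N$ previously unrevealed values in expectation.

Let $E_i$ be the set of $\alpha$ such that $(i+1,\alpha)$ is exposed after batch $i$, with $E_0=\emptyset$. Condition on a history before batch $i$ in which $a_{i-1}\notin E_{i-1}$. Then $a_i=f_i(a_{i-1})$ is uniform on more than $N/2$ values. It is independent of $E_i$, which now depends only on $f_{i+1}$. Hence
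$$\Pr[a_{t-2}\in E_{t-2}]\le\sum_{i=1}^{t-2}\frac2N\,\mathbb E|E_i|\le\frac{8Q}{N^2}.$$
If $a_{t-2}\notin E_{t-2}$, a guess of $a_{t-1}$ is correct with probability at most $2/N$. A union bound over the two chains gives $2/3\le16Q/N^2+4/N$, so $Q=\Omega(N^2)$. $\square$

## 6 Conclusion

How sequential greedy clustering is depends on how strongly it favors far points. For constant $p$, including $k$-means++, one short message from each machine suffices to reproduce the sequential algorithm. For farthest-first, no round can be saved without sending much of the data. Between them, $t$ rounds cost a communication factor of $t^{\Theta(p/t)}$.

We have not optimized constants or run experiments. Our lower bounds concern the greedy sequence itself. It remains open whether some other ordering, with every prefix a 2-approximation, can be found in constantly many rounds.

## References

[1] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for k-means clustering. APPROX 2009.

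[2] N. Ailon, R. Jaiswal, C. Monteleoni. Streaming k-means approximation. NIPS 2009.

[3] D. Arthur, S. Vassilvitskii. k-means++: The advantages of careful seeding. SODA 2007.

[4] O. Bachem, M. Lucic, H. Hassani, A. Krause. Fast and provably good seedings for k-means. NIPS 2016.

[5] B. Bahmani, B. Moseley, A. Vattani, R. Kumar, S. Vassilvitskii. Scalable k-means++. VLDB 2012.

[6] M.-F. Balcan, S. Ehrlich, Y. Liang. Distributed k-means and k-median clustering on general topologies. NIPS 2013.

[7] E. Bamas, S. G. Nagarajan, O. Svensson. Analyzing $D^\alpha$ seeding for k-means. ICML 2024.

[8] A. Bhaskara, S. Vadgama, H. Xu. Greedy sampling for approximate clustering in the presence of outliers. NeurIPS 2019.

[9] M. Ceccarello, A. Pietracaprina, G. Pucci. Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. VLDB 2019.

[10] M. Charikar, L. O'Callaghan, R. Panigrahy. Better streaming algorithms for clustering problems. STOC 2003.

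[11] O. Chubet, D. Sheehy, S. Sheth. Simple construction of greedy trees and greedy permutations. arXiv:2412.02554.

[12] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Fast and accurate k-means++ via rejection sampling. NeurIPS 2020.

[13] D. Eppstein, S. Har-Peled, A. Sidiropoulos. Approximate greedy clustering and distance selection for graph metrics. arXiv:1507.01555.

[14] T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoretical Computer Science, 1985.

[15] A. Haqi, H. Zarrabi-Zadeh. Almost optimal massively parallel algorithms for k-center clustering and diversity maximization. SPAA 2023.

[16] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM Journal on Computing, 2006.

[17] S. Im, B. Moseley. Brief announcement: Fast and better distributed MapReduce algorithms for k-center clustering. SPAA 2015.

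[18] M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA 2010.

[19] S. Mahabadi, I. Razenshteyn, D. Woodruff, S. Zhou. Non-adaptive adaptive sampling on turnstile streams. STOC 2020.

[20] K. Makarychev, A. Reddy, L. Shan. Improved guarantees for k-means++ and k-means++ parallel. NeurIPS 2020.

[21] G. Malkomes, M. Kusner, W. Chen, K. Weinberger, B. Moseley. Fast distributed k-center clustering with outliers on massive data. NIPS 2015.

[22] A. Meyerson. Online facility location. FOCS 2001.

[23] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.

[24] V. Rozhoň. Simple and sharp analysis of k-means‖. ICML 2020.

[25] P. Shah, S. Agrawal, R. Jaiswal. A new rejection sampling approach to k-means++ with improved trade-offs. arXiv:2502.02085.

# Supplementary Material

## Exact Seeding in MapReduce

**Proof of Lemma 3.5.** Fix machine $i$ and let $\Phi_i^*=\sum_{v\in U_i}d_{X^*}(v)^p$. Group $U_i$ by nearest point of $X^*$. For a group $V$ with center $x$, let $\rho^p$ be the average of $d(v,x)^p$ over $V$. Let $C$ be the current local centers and put $D=d_C(x)$. By Minkowski's inequality,
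$$D-\rho\le\Big(\frac1{|V|}\sum_{v\in V}d_C(v)^p\Big)^{1/p}\le D+\rho .$$

Call $V$ *settled* if $D\le5\rho$. Settled groups stay settled and together cost at most $6^p\Phi_i^*$. So while the local cost exceeds $12^p\Phi_i^*$, the next sample falls in an unsettled group with probability at least $1/2$.

An unsettled group costs at least $|V|(4D/5)^p$. If $\rho=0$, any sample from it settles it. Otherwise, each $v\in V$ with $d(v,x)>5\rho$ has $d_C(v)\le d(v,x)(1+D/(5\rho))$. These points together cost at most
$$|V|(\rho+D/5)^p\le|V|(2D/5)^p,$$
which is at most half the cost of the group. A sample from the group therefore settles it with probability at least $1/2$.

Thus, while the local cost exceeds $12^p\Phi_i^*$, each step settles a new group with probability at least $1/4$. There are fewer than $k$ groups. By Fact 2.1, $32K$ steps give $\Psi_i\le12^p\Phi_i^*$ except with probability $e^{-K}$. Now sum over machines. $\square$

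**Proof of Lemma 3.6.** Keep a set $C$ of anchors and a threshold $\theta$, initially $1/K$. When $v$ arrives, let $q_v=\min\{1,d_C(v)^2/\theta\}$, with $q_v=1$ if $C$ is empty.

With probability $q_v$, add $v$ to $C$ and open a cell anchored at $v$ that contains it. Let $\chi_v$ indicate this event. Otherwise, put $v$ in the open cell of its nearest anchor, at cost $s_v^2=q_v\theta<\theta$. When a cell's cost exceeds $\theta$, close it and open another with the same anchor. When the sum of the $q_v$ in the current phase exceeds $12K$, double $\theta$ and start a new phase.

Let $\theta_f$ be the final threshold and set $\Psi=26K\theta_f$. A phase costs at most $13K\theta$, and a cell costs at most $2\theta_f$. So (1) holds.

Since $\Phi^*\ge1$, the first phase with $\theta\ge\Phi^*/K$, if reached, has $\theta\le2\Phi^*/K$. We show that this phase ends with probability at most $e^{-K}$.

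Group the points into *rings* according to their nearest $x\in X^*$ and the least $j\ge0$ with $d(v,x)^2\le2^j\Phi^*/n$. There are at most $K$ rings. If the ring of $v$ already contains an anchor $u$, then
$$d_C(v)^2\le2d(v,x)^2+2d(u,x)^2\le6d(v,x)^2+2\Phi^*/n.$$
Such points contribute at most $8\Phi^*/\theta\le8K$ to the sum of the $q_v$ in this phase.

Among the remaining points at most one per ring becomes an anchor, so $\sum\chi_v\le K$ over them. Over these points, $\exp\sum(q_v/2-\chi_v)$ is a supermartingale. By Markov's inequality they contribute more than $4K$ with probability at most $e^{-K}$.

Outside this event, $\theta_f\le2\Phi^*/K$. So $\Psi\le52\Phi^*$, there are $O(\log(n\Delta))$ phases, and $\sum_vq_v=O(K\log(n\Delta))$ over the whole stream. The $q_v$ in a closed cell sum to more than 1, so there are at most $\sum_vq_v$ closed cells.

Finally, $\exp\sum(\chi_v-2q_v)$ is a supermartingale over the whole stream. So, except with probability $e^{-K}$, there are at most $K+2\sum_vq_v$ anchors, each with one open cell. $\square$

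## Lower Bounds on Communication

**Proof of Lemma 4.3.** Let $R$ be the shared randomness, $\Pi$ the transcript, and $F^\ell$ the tuple of functions of chain $\ell$. Set $I_\ell=I(F^\ell;\Pi\mid R)$. The chains are independent, so $\sum_\ell I_\ell\le H(\Pi\mid R)\le Q$. Fix $\ell$, and for its functions define
$$J_j=I(f_j;\Pi\mid R,f_1,\dots,f_{j-1}).$$
By the chain rule, $\sum_jJ_j=I_\ell$.

Let $V_j$ consist of $R$, the messages of the first $j$ steps, and $a_0,\dots,a_j$. Each message and each pointer is a function of one player's input and of earlier items. Hence the two players' inputs are independent given $V_j$. Let $\tau_j$ be the expected total variation distance between the law of $a_{j+1}$ given $V_j$ and the uniform law. Then $\tau_0=0$.

For $j\le t-2$, let $\mu$ be the message sent in step $j+1$ by the holder of $f_{j+2}$. The other new items of $V_{j+1}$, namely the other message and $a_{j+1}$, are functions of $V_j$ and the other player's input. Consequently:

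- the law of $f_{j+2}$ given $V_{j+1}$ equals its law given $(V_j,\mu)$;
- $a_{j+1}$ is independent of $\mu$ given $V_j$.

Let $\phi(\alpha)\in[0,1]$ be the total variation distance from uniform of $f_{j+2}(\alpha)$ given $(V_j,\mu)$. The two facts give
$$\tau_{j+1}=\mathbb E\,\phi(a_{j+1})\le\tau_j+\frac1N\sum_\alpha\mathbb E\,\phi(\alpha).$$
The values of $f_{j+2}$ are independent and uniform. By Pinsker's inequality, Jensen's inequality and superadditivity of information for independent variables, the last term is at most $\sqrt{I(f_{j+2};V_j,\mu)/N}$.

The pair $(V_j,\mu)$ is determined by $\Pi,R,f_1,\dots,f_{j+1}$, and $f_{j+2}$ is independent of $R,f_1,\dots,f_{j+1}$. So $I(f_{j+2};V_j,\mu)\le J_{j+2}$. By the Cauchy–Schwarz inequality,
$$\tau_{t-1}\le\sum_{j=2}^t\sqrt{J_j/N}\le\sqrt{tI_\ell/N}.$$

Given $V_{t-1}$, Alice's guess depends only on her input, and $a_t$ depends only on Bob's. They are therefore conditionally independent, and the guess is correct with probability at most $1/N+\tau_{t-1}$. $\square$

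## Complexity

For $k$-means++, the first exchange takes $O(Kn/m)$ distance evaluations per machine, where $K=k+O(\log n)$. Machine 1 makes $O(mK)$ further evaluations per center to update the values $D_A$, and at most $k+1$ in each of its $O(K)$ trials. When $k\ge\log n$, a two-round run thus takes $O((n/m+mk)k)$ evaluations on any machine. This is the bound given for GREEDY-MR in [21].
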